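\documentclass[11pt,reqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\Ii}{\mathcal{I}}
\newcommand{\Aa}{\mathcal{A}}
\newcommand{\Solve}{\mathsf{S}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\xo}{x^{\circ}}

\begin{document}

\title{Sparsity-Adaptive Reweighting for Overlapping Group Sparsity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Variable projection and ADMM treat the overlapping group LASSO by repeatedly minimizing the loss plus a groupwise weighted quadratic. We determine, up to logarithmic factors, how many such weighted solves a deterministic black-box method needs when only $s$ of the $N$ groups are active at a solution and $N$ is a large polynomial in $s/\varepsilon$. For any nonnegative closed convex loss and any sum of Euclidean norms of linear maps, we give a scheme that reaches relative error $\varepsilon$ with $\widetilde O(s+\sqrt{s/\varepsilon})$ exact solves, provided these solves have minimizers. The hidden factors are logarithmic in $N$, $1/\varepsilon$ and the ratio of the initial to the optimal value. No condition on the design, the overlaps or the dual certificate is needed, and total variation and TV-L1 are covered. Conversely, for $s\ge4$ and $\varepsilon\le1/16$, every deterministic method that sees the loss only through such solves needs $\Omega(s+\sqrt{s/\varepsilon})$ of them, already for the least-squares group LASSO. The nuclear norm has no analogue of the upper bound: deterministic methods need polynomially many solves in the matrix size for a constant-factor approximation, even with arbitrary positive definite quadratics and a minimizer of rank one.
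\end{abstract}

\section{Introduction}
Dimension reduction rests on the expectation that the cost of a sparse optimization problem is governed by the size of its solution. We study this expectation for the problem
\begin{equation}\label{eq:main}
\min_{x\in\RR^n}\big\{\Phi(x)=F(x)+R(x)\big\}\qquad\text{with}\qquad R(x)=\sum_{t=1}^N\norm{L_tx},
\end{equation}
where $F:\RR^n\to[0,+\infty]$ is proper, closed and convex, the maps $L_t$ are linear and $\norm{\cdot}$ is the Euclidean norm. Group $t$ is \emph{active} at $x$ if $L_tx\neq0$. The choice $F(x)=\frac1{2\lambda}\norm{Ax-y}^2$ and $L_tx=w_tx_{G_t}$ gives the overlapping group LASSO \cite{JAB,BPL}. Discrete gradients give total variation.

Our starting point is the work of Bai, Poon and Liang \cite{BPL}. Their scheme AdaDROPS enlarges a working set of groups by testing a dual certificate. They prove that it converges and observe large speed-ups when few groups are active, but give no bound on the work in terms of that number. They also propose total variation, the nuclear norm and TV-L1 as further targets. This leads to the question addressed here: \emph{does sparsity of the solution, with no further assumption, make \eqref{eq:main} cheaper to solve, and by how much?}

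\subsection{Numerical solvers}
In variable projection (VarPro) \cite{PP}, ADMM and iteratively reweighted least squares (IRLS) \cite{DDFG}, the expensive operation is the \emph{weighted solve}
\begin{equation}\label{eq:solve}
\Solve(\gamma,c)\in\mathop{\arg\min}_{x\in\RR^n}\Big\{F(x)+\sum_{t=1}^N\frac{\norm{L_tx-c_t}^2}{2\gamma_t}\Big\},
\end{equation}
with weights $\gamma_t>0$ and centers $c_t$. For a least-squares loss this is one linear system. We measure complexity by the number of weighted solves.

Bounds on the number of linear systems that are free of condition numbers are known, but they grow polynomially with the size of the problem. Interior point methods minimize a sum of $N$ norms with $\widetilde O(\sqrt N)$ systems \cite{XY}. Building on \cite{CKMST}, Chin et al.\ \cite{CMMP} reach relative error $\varepsilon$ with $\widetilde O(N^{1/3}\varepsilon^{-8/3})$ systems. For the $\ell_1$-norm, Ene and Vladu \cite{EV} need $\widetilde O(N^{1/3}\varepsilon^{-2/3}+\varepsilon^{-2})$. For related regression problems, Lewis weights replace $N$ by the rank of the data matrix; see \cite{MP}. None of these bounds improves when the solution is sparse.

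\subsection{Dimension reduction techniques}
\paragraph{Screening and sieving}
Screening \cite{NFGS} removes groups that a dual certificate proves inactive. Sieving \cite{YLST,BPL} adds groups that fail a certificate test. Both shrink the linear systems, by an amount that depends on the slack in the certificate. A very sparse solution need not have any slack.

\paragraph{Rates under conditions on the data}
Greedy methods compete with sparse vectors at rates that involve smoothness or restricted convexity constants of the loss \cite{SSZ}. Under a null space property, IRLS for basis pursuit converges linearly, locally \cite{DDFG} and globally \cite{KMS}; the global bound is $O(N\log(1/\varepsilon))$ solves. For rates of IRLS with the nuclear norm, see \cite{KMaS}.

\subsection{Contributions}
We show that sparsity alone controls the number of weighted solves, and we find the dependence.
\begin{enumerate}
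\item \emph{Upper bound} (Theorem~\ref{thm:upper}). Assume that the minimum in \eqref{eq:solve} is always attained. Given $s$, accuracies $\varepsilon,\delta\in(0,1]$ and a starting point $x^0$ of finite value, Algorithm~\ref{alg:outer} uses
\[
O\Big(\big(s+\sqrt{s/\varepsilon}\big)\log^2\frac{2Ns}{\varepsilon\delta}\Big)
\]
weighted solves. Its output satisfies $\Phi(\hat x)\le(1+\varepsilon)\Phi(\xo)+\delta\Phi(x^0)$ for \emph{every} $\xo$ with at most $s$ active groups. The constant is absolute.

\item \emph{Matching lower bound} (Theorem~\ref{thm:lower}). Let $s\ge4$ and $\varepsilon\le1/16$. A deterministic method that accesses the loss only through weighted solves needs $\Omega(s+\sqrt{s/\varepsilon})$ of them to reach relative error $\varepsilon$. The hard instances are least-squares group LASSO problems of size polynomial in $s/\varepsilon$ that have a minimizer with at most $s$ active groups. Gradient evaluations and solves restricted to a working set are also allowed as queries.

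\item \emph{Other regularizers.} The upper bound applies to total variation and TV-L1 (Section~\ref{sec:appl}). Its analogue for the nuclear norm, with rank in place of $s$, is false for deterministic methods. For matrices with $N$ rows, a factor-two approximation can require $\Omega(N^{1/3})$ solves although a minimizer has rank one (Theorem~\ref{thm:nuclear}).
\end{enumerate}
These results concern the number of solves and not their size, and the output $\hat x$ need not be sparse. The upper bound improves on those quoted above when $s$ and $1/\varepsilon$ are small compared with the dimensions. For instance, it is polylogarithmic in $N$ when $s$ and $1/\varepsilon$ are, with $\delta=\varepsilon$.

\paragraph{Paper Organization}
Section~\ref{sec:background} fixes the notation. Section~\ref{sec:upper} derives and analyzes the scheme, and Section~\ref{sec:lower} proves the lower bounds. Section~\ref{sec:appl} treats specific models and Section~\ref{sec:conclusion} lists open questions. The inner loop is analyzed in Appendix~\ref{app:inner}.

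\section{Mathematical background}\label{sec:background}
We write $[N]=\{1,\dots,N\}$ and $r_+=\max\{r,0\}$. Logarithms are natural. The projection onto the Euclidean ball of radius $r$ about the origin is $\Pi_r$. Both $\Pi_r$ and $\mathrm{Id}-2\Pi_r$ are nonexpansive. The lifting operator is $Lx=(L_tx)_{t\in[N]}$, and the set of active groups is $\Ii_x=\{t:L_tx\ne0\}$. For $\eta\in(0,\infty)^N$ and $z=(z_t)_{t\in[N]}$, put $\norm{z}_\eta^2=\sum_t\norm{z_t}^2/\eta_t$.

Throughout, we assume that the minimum in \eqref{eq:solve} is attained for all $\gamma$ and $c$, and that solves are exact. Attainment holds if $L$ is injective, as it is for a covering by overlapping groups. It also holds if $F$ is a convex quadratic restricted to a polyhedron. If $x=\Solve(\gamma,c)$ and $\xi_t=(L_tx-c_t)/\gamma_t$, then $-L^\top\xi\in\partial F(x)$, that is,
\begin{equation}\label{eq:opt}
F(x')\ge F(x)+\ip{\xi}{Lx-Lx'}\qquad\text{for all }x'\in\RR^n.
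\end{equation}
We call $\xi$ the \emph{dual vector} of the solve.

\section{Sparsity-adaptive reweighting}\label{sec:upper}
We replace the working set of a sieving method by positive scales $\eta_t$. The scale of a group that fails the certificate test $\norm{\xi_t}\le1$ is raised at once, and all scales decay slowly. The analysis compares the iterates with a sparse point $\xo$. Each step either closes a fraction of order $1/s$ of the gap to $\Phi(\xo)$, or raises the scales on $\Ii_{\xo}$. The second case cannot occur often, because $\Ii_{\xo}$ is small.

\subsection{A one-sided model of the norm}
\begin{definition}[Model]
For $\rho\in(0,1]$ and $\eta>0$, let
\[
\psi(z,\eta)=\norm z+\frac{(\eta-\norm z)_+^2+\rho^2(\norm z-\eta)_+^2}{2\eta}.
\]
\end{definition}
If $\rho=1$ or $\norm z\le\eta$, this is the usual quadratic $\norm z^2/(2\eta)+\eta/2$ of VarPro and IRLS. When $\rho$ is small, a slight violation of the certificate test produces a large increase of $\norm z$. The price is a condition number $\rho^{-2}$. Gradients of $\psi$ are taken in $z$.

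\begin{lemma}\label{lem:model}
Let $\theta\in(0,1/2]$ and $\bar\eta=\max\{\eta,\norm z\}$.
\begin{enumerate}
\item[\rm(a)] The function $\psi(\cdot,\eta)$ is convex, its gradient is $\eta^{-1}$-Lipschitz, and $\norm{\nabla\psi(z,\eta)}\le1+\rho^2(\norm z/\eta-1)_+$.
\item[\rm(b)] $\norm z\le\psi(z,\bar\eta)\le\psi(z,\eta)$, and $\psi(\alpha z,\alpha\eta)=\alpha\psi(z,\eta)$ for $\alpha>0$.
\item[\rm(c)] $\psi(z,(1-\theta)\bar\eta)\le\psi(z,\eta)+\rho^2\theta^2\norm z$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) follows from the formula
\begin{equation}\label{eq:grad}
\nabla\psi(z,\eta)=\rho^2z/\eta+(1-\rho^2)\,\Pi_1(z/\eta).
\end{equation}
Part (b) follows from the definition, since $\psi(z,\bar\eta)=\norm z$ whenever $\bar\eta\ne\eta$.

For (c), put $\eta'=(1-\theta)\bar\eta$. If $\norm z\le\eta'$, then $\bar\eta=\eta$. As $\psi(z,\cdot)$ is nondecreasing beyond $\norm z$, we get $\psi(z,\eta')\le\psi(z,\eta)$. Otherwise $(1-\theta)\norm z\le\eta'<\norm z$, so $\psi(z,\eta')\le\norm z+\rho^2\theta^2\norm z/(2(1-\theta))$, and (b) finishes the proof.
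\end{proof}

\subsection{Derivation of the scheme}
For fixed scales, we approximately minimize $F(x)+\sum_t\psi(L_tx,\eta_t)$ by Peaceman--Rachford splitting \cite{LM,GB}. For our model it has the following explicit form.

\begin{algorithm}[H]
\caption{$\mathtt{Inner}(\eta,\rho,\tau)$}\label{alg:inner}
\begin{algorithmic}[1]
\STATE Set $\gamma=\eta/\rho$, $\beta=(1-\rho)/(1+\rho)$ and $c=0$.
\LOOP
\STATE Compute $x=\Solve(\gamma,c)$ and its dual vector $\xi$.
\STATE If $\norm{\xi_t-\nabla\psi(L_tx,\eta_t)}\le\tau$ for all $t$, return $x$.
\STATE Set $v=2Lx-c$, then $c_t=\beta\big(v_t-2\Pi_{\eta_t+\gamma_t}(v_t)\big)$ for all $t$.
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\begin{lemma}[Inner loop]\label{lem:inner}
Let $\bar x$ satisfy $\Phi(\bar x)<\infty$ and $\norm{L_t\bar x}\le2\eta_t$ for all $t$. Then Algorithm~\ref{alg:inner} stops after at most
\[
2+\frac1{4\rho}\log\max\Big\{1,\frac{8\Phi(\bar x)}{\rho\tau^2\min_t\eta_t}\Big\}
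\]
solves. If $\rho=1$, it stops after the first solve.
\end{lemma}
The proof is in Appendix~\ref{app:inner}. The outer loop uses the parameters
\begin{equation}\label{eq:param}
\theta=\frac1{16s},\qquad\rho^2=\min\Big\{1,\frac{s\varepsilon}8\Big\},\qquad\tau=\frac{\theta\varepsilon}{64},\qquad K=\Big\lceil64\,s\log\frac{2N}\delta\Big\rceil.
\end{equation}

\begin{algorithm}[H]
\caption{Sparsity-adaptive reweighting}\label{alg:outer}
\begin{algorithmic}[1]
\STATE Set $\eta_t^0=\norm{L_tx^0}+\Phi(x^0)/N$ for all $t$.
\FOR{$k=0,\dots,K-1$}
\STATE $\eta_t^{k+1}=(1-\theta)\max\{\eta_t^k,\norm{L_tx^k}\}$ for all $t$.
\STATE $x^{k+1}=\mathtt{Inner}(\eta^{k+1},\rho,\tau)$.
\ENDFOR
\STATE Return a point $\hat x$ of least value $\Phi$ among $x^0,\dots,x^K$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Upper bound]\label{thm:upper}
Let $s\ge1$ be an integer, $\varepsilon,\delta\in(0,1]$ and $0<\Phi(x^0)<\infty$. Under the assumptions of Section~\ref{sec:background}, the output of Algorithm~\ref{alg:outer} satisfies
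\begin{equation}\label{eq:guarantee}
\Phi(\hat x)\le(1+\varepsilon)\Phi(\xo)+\delta\,\Phi(x^0)\qquad\text{for every $\xo$ with }|\Ii_{\xo}|\le s.
\end{equation}
The number of weighted solves is $O\big((s+\sqrt{s/\varepsilon})\log^2(2Ns/(\varepsilon\delta))\big)$. If $s\ge8/\varepsilon$, there are exactly $K$ solves and all have zero centers.
\end{theorem}

\subsection{Complexity analysis}
Fix $\xo$ with $|\Ii_{\xo}|\le s$ and $\Phi(\xo)<\infty$. Write
\[
z^k=Lx^k,\qquad r_t^k=\frac{\norm{z_t^k}}{\eta_t^k},\qquad b_t=\norm{L_t\xo},\qquad\Psi(z,\eta)=\sum_t\psi(z_t,\eta_t).
\]
We track the model value and the violation seen by $\xo$,
\[
J_k=F(x^k)+\Psi(z^k,\eta^k)\qquad\text{and}\qquad V_k=\sum_tb_t(r_t^k-1)_+.
\]
Since $F\ge0$, we have $R(x^k)\le\Phi(x^k)\le J_k$. The choice of $\eta^0$ gives $J_0\le\frac32\Phi(x^0)$. Put $\zeta=\theta\varepsilon/16$.

\begin{lemma}[One step]\label{lem:step}
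For $0\le k<K$,
\begin{align}
J_{k+1}&\le(1+\zeta)J_k,\label{eq:stepA}\\
J_{k+1}&\le(1+\zeta)\big((1-\theta)J_k+\theta\Phi(\xo)+\theta\rho^2V_{k+1}\big).\label{eq:stepB}
\end{align}
\end{lemma}
\begin{proof}
Lemma~\ref{lem:inner} applies with $\bar x=x^k$, so $x^{k+1}$ is well defined. Let $g_t=\nabla\psi(z_t^{k+1},\eta_t^{k+1})$. By \eqref{eq:opt} and the stopping test, every $x'$ satisfies
\[
F(x')\ge F(x^{k+1})+\ip g{z^{k+1}-Lx'}-\tau\big(R(x^{k+1})+R(x')\big).
\]
By convexity, every $z'$ satisfies $\Psi(z',\eta^{k+1})\ge\Psi(z^{k+1},\eta^{k+1})+\ip g{z'-z^{k+1}}$. Adding the two inequalities gives
\begin{equation}\label{eq:master}
(1-\tau)J_{k+1}\le F(x')+\Psi(z',\eta^{k+1})+\ip g{Lx'-z'}+\tau R(x').
\end{equation}

First take $x'=x^k$ and $z'=z^k$. Lemma~\ref{lem:model}(c) yields
\[
(1-\tau)J_{k+1}\le(1+\tau+\rho^2\theta^2)J_k.
\]
Next take $x'=(1-\theta)x^k+\theta\xo$ and $z'=(1-\theta)z^k$. Parts (b) and (a) of Lemma~\ref{lem:model} give, respectively,
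\[
\Psi(z',\eta^{k+1})\le(1-\theta)\Psi(z^k,\eta^k),\qquad
\ip g{Lx'-z'}=\theta\ip g{L\xo}\le\theta R(\xo)+\theta\rho^2V_{k+1}.
\]
Using the convexity of $F$ and $R$ in \eqref{eq:master}, we obtain
\[
(1-\tau)J_{k+1}\le(1+\tau)\big((1-\theta)J_k+\theta\Phi(\xo)\big)+\theta\rho^2V_{k+1}.
\]
Finally, $\tau=\zeta/4$ and $\rho^2\theta^2\le\zeta/8$, so $1+\tau+\rho^2\theta^2\le(1-\tau)(1+\zeta)$. Both claims follow.
\end{proof}

Call $k\in[K]$ a \emph{discovery step} if $V_k>R(\xo)/s$. The algorithm cannot recognize these steps, since it does not know $\xo$. The next lemma is the only place where sparsity is used.

\begin{lemma}[Few discovery steps]\label{lem:count}
There are at most $K/2$ discovery steps.
\end{lemma}
\begin{proof}
If $R(\xo)=0$ there are none. Otherwise put $q_t=b_t/R(\xo)+1/s$ for $t\in\Ii_{\xo}$, so that $\sum_tq_t\le2$. Let $\ell_t^k=\log\max\{1,r_t^k\}\ge0$. We claim that every discovery step satisfies
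\begin{equation}\label{eq:gain}
\sum_{t\in\Ii_{\xo}}q_t\ell_t^k\ge\frac{\log2}s.
\end{equation}
If $r_t^k\ge2$ for some $t\in\Ii_{\xo}$, this follows from $q_t\ge1/s$. If not, then $\ell_t^k\ge(r_t^k-1)_+\log2$ on $\Ii_{\xo}$ by concavity of the logarithm, and the sum is at least $(\log2)V_k/R(\xo)$.

The update reads $\eta_t^{k+1}=(1-\theta)\eta_t^k\max\{1,r_t^k\}$, and $r_t^0\le1$. Hence
\[
\max\{\eta_t^K,\norm{z_t^K}\}=\eta_t^0(1-\theta)^K\exp\Big(\sum_{k=1}^K\ell_t^k\Big).
\]
The left side is at most $\max\{\eta_t^0,\max_k\norm{z_t^k}\}$, which is at most $2\Phi(x^0)(1+\zeta)^K$ by \eqref{eq:stepA}. Moreover $\eta_t^0\ge\Phi(x^0)/N$, and
\begin{equation}\label{eq:drift}
\log\frac{1+\zeta}{1-\theta}\le\frac\theta{16}+\frac{16\,\theta}{15}\le\frac65\theta.
\end{equation}
Therefore $\sum_k\ell_t^k\le\log(2N)+\frac65\theta K$ for every $t$. By \eqref{eq:gain}, the number of discovery steps is at most
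\[
\frac{2s}{\log2}\Big(\log(2N)+\frac65\theta K\Big)\le3s\log(2N)+\frac K4\le\frac K2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\Delta_k=J_k-\Phi(\xo)$. If $\Delta_k\le\varepsilon\Phi(\xo)$ for some $k\le K$, then \eqref{eq:guarantee} holds. Assume therefore that $\Delta_k>\varepsilon\Phi(\xo)$ for all $k$. Then $J_k\le2\Delta_k/\varepsilon$, and so $\zeta J_k\le\theta\Delta_k/8$. By \eqref{eq:stepA}, every step satisfies
\[
\Delta_{k+1}\le(1+\theta/8)\Delta_k.
\]
If $k+1$ is not a discovery step, then $\rho^2V_{k+1}\le\varepsilon\Phi(\xo)/8\le\Delta_k/8$. In this case \eqref{eq:stepB} gives $J_{k+1}\le(1+\zeta)(J_k-\frac78\theta\Delta_k)$, whence
\[
\Delta_{k+1}\le(1-3\theta/4)\Delta_k.
\]
By Lemma~\ref{lem:count}, the latter inequality holds for at least half of the steps. As $\theta K\ge4\log(2N/\delta)$,
\[
\Delta_K\le\Delta_0\exp\Big(\frac{\theta K}{16}-\frac{3\theta K}8\Big)\le\frac32\Phi(x^0)\,\frac\delta{2N}\le\delta\,\Phi(x^0).
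\]
This proves \eqref{eq:guarantee}.

It remains to count the solves. We have $\eta_t^{k+1}\ge(1-\theta)^K\Phi(x^0)/N$. With \eqref{eq:stepA} and \eqref{eq:drift}, this gives
\[
\frac{\Phi(x^k)}{\min_t\eta_t^{k+1}}\le2N\exp\Big(\frac65\theta K\Big),
\]
which is bounded by a fixed power of $2N/\delta$. By Lemma~\ref{lem:inner} with $\bar x=x^k$, each of the $K$ inner loops takes $O(\rho^{-1}\log(2Ns/(\varepsilon\delta)))$ solves. The bound follows because $s/\rho=\max\{s,\sqrt{8s/\varepsilon}\}$. If $s\ge8/\varepsilon$, then $\rho=1$ and each inner loop is one solve with $c=0$.
\end{proof}

The sparsity need not be known in advance. The next statement is an accelerated rate in which the number of active groups takes the place of the Lipschitz constant.

\begin{corollary}[Unknown sparsity]\label{cor:adaptive}
Let $Q$ be a power of two. With $O(Q\log^3(2NQ/\delta))$ weighted solves one can compute $\hat x$ such that
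\[
\Phi(\hat x)\le\Big(1+\frac{2\max\{1,|\Ii_{\xo}|\}}{Q^2}\Big)\Phi(\xo)+\delta\,\Phi(x^0)\qquad\text{for every $\xo$ with }|\Ii_{\xo}|\le Q.
\]
\end{corollary}
\begin{proof}
Run Algorithm~\ref{alg:outer} for $s=1,2,4,\dots,Q$ with $\varepsilon=s/Q^2$, and keep the best output. In each run $s+\sqrt{s/\varepsilon}\le2Q$. Apply \eqref{eq:guarantee} to the first run with $s\ge|\Ii_{\xo}|$.
\end{proof}

\begin{remark}[Relative error]
Suppose that a minimizer has at most $s$ active groups and that $\min\Phi>0$. Any $\delta\le\varepsilon\min\Phi/\Phi(x^0)$ then gives relative error $2\varepsilon$, and $\delta$ enters only through logarithms. Since $\xo$ need not be a minimizer, the theorem also applies when the minimizers are dense but some sparse point is nearly optimal.
\end{remark}

\begin{remark}[Plain reweighting]
Replacing $s$ by $\max\{s,\lceil8/\varepsilon\rceil\}$ removes the inner loop. The scheme becomes
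\[
\eta_t^{k+1}=(1-\theta)\max\{\eta_t^k,\norm{L_tx^k}\},\qquad x^{k+1}=\Solve(\eta^{k+1},0).
\]
It achieves \eqref{eq:guarantee} with $O((s+1/\varepsilon)\log(2N/\delta))$ lower-level solves of VarPro.
\end{remark}

\subsection{Related work}
\paragraph{Monotone reweighting \cite{CKMST,CMMP,EV}}
Raising only the weights of violated coordinates is the thresholded IRLS update of Ene and Vladu \cite{EV}. In that line of work, steps with a large violation are charged to an increase of energy, and this produces the factor $N^{1/3}$. We charge them to the active groups of a comparison point, so large violations on other groups cost nothing. The slow decay handles a general convex loss. The one-sided model improves $1/\varepsilon$ to $\sqrt{s/\varepsilon}$.

\paragraph{Clarkson's algorithm \cite{Clarkson}}
The counting in Lemma~\ref{lem:count} follows the idea of Clarkson's reweighting argument for linear programs in low dimension: the weights on a small optimal basis cannot grow faster than the total weight. Here no subproblem is sampled, and the ambient dimension plays no role.

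\paragraph{Splitting \cite{LM,GB}}
It is known that Peaceman--Rachford splitting converges at a rate governed by the square root of the condition number of the smooth term. Lemma~\ref{lem:inner} is an instance of this fact. We include a proof to obtain the groupwise residual bound.

\section{Lower bounds}\label{sec:lower}
A \emph{deterministic black-box method} knows the regularizer. It chooses each query, and finally its output, as a function of the earlier answers, and has no other access to the loss. We use a resisting oracle in the sense of Nemirovski and Yudin \cite{NY}.

\subsection{A resisting affine set}\label{sec:resist}
A \emph{projection query} to an affine set $\Aa$ is a pair $(P,c)$ with $P$ symmetric positive definite. Its answer is the minimizer of $\ip{x-c}{P^{-1}(x-c)}$ over $\Aa$. We build $\Aa$ one equation at a time, while keeping all answers on a common hyperplane $\ip ux=\kappa$. This hyperplane will certify that the answers are poor.

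Fix $\kappa>0$ and put $u_0=0$. Start with at most one linear equation. At the $j$-th query $(P_j,c_j)$, let
\[
E_j=\operatorname{span}\Big(\{x^1,\dots,x^{j-1},\,c_j,\,P_ju_{j-1}\}\cup\{P_jh:\ h\text{ is the normal of an earlier equation}\}\Big),
\]
where $x^1,\dots,x^{j-1}$ are the earlier answers. Note that $\dim E_j\le2j+1$. Choose vectors $d_j,e_j$ such that
\begin{equation}\label{eq:choice}
d_j\perp E_j,\qquad e_j\perp E_j,\qquad\ip{d_j}{P_jd_j}=\ip{e_j}{P_je_j}.
\end{equation}
Then impose the equation
\begin{equation}\label{eq:new}
\ip{u_{j-1}+d_j+e_j}{x}=\kappa,
\end{equation}
and put $u_j=u_{j-1}+2d_j$. Let $\Aa_j$ be the solution set of all equations so far. Reply with the answer $x^j$ for $\Aa_j$.

\begin{lemma}\label{lem:resist}
If $\Aa_1\neq\emptyset$, then $x^i\in\Aa_j$ and $\ip{u_j}{x^i}=\kappa$ for all $i\le j$. Consequently, after $T$ queries, $x^1,\dots,x^T$ are the true answers for the set $\Aa_T$.
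\end{lemma}
\begin{proof}
We use induction on $j$. For $i<j$ we have $\ip{u_{j-1}}{x^i}=\kappa$ and $d_j,e_j\perp x^i$. So $x^i$ satisfies \eqref{eq:new}, and $\ip{u_j}{x^i}=\kappa$. In particular $\Aa_j\ne\emptyset$.

The vector $P_j^{-1}(x^j-c_j)$ is a linear combination of the normals. Thus $x^j=v+\alpha P_j(d_j+e_j)$ for some $v\in E_j$ and $\alpha\in\RR$. By \eqref{eq:choice},
\[
\ip{d_j-e_j}{x^j}=\alpha\ip{d_j-e_j}{P_j(d_j+e_j)}=0.
\]
Adding this to \eqref{eq:new} gives $\ip{u_j}{x^j}=\kappa$. Finally, $x^i$ is optimal over $\Aa_i\supseteq\Aa_T$ and lies in $\Aa_T$, so it is optimal over $\Aa_T$.
\end{proof}

\subsection{Group LASSO}
We use disjoint groups with unit weights, so that $L_tx=x_t$ is the $t$-th block of $x$. We also strengthen the queries in two ways. A weight $\gamma_t=0$ is allowed and imposes $x_t=c_t$. Each solve returns $F(x)$ and $\nabla F(x)$ along with $x$. This covers gradient evaluations, solves restricted to a working set, and the certificate tests of \cite{BPL}.

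\begin{theorem}[Lower bound]\label{thm:lower}
Let $s\ge4$ be an integer, $0<\varepsilon\le1/16$, and
\[
T=\max\Big\{s-2,\ \Big\lfloor\frac1{16}\sqrt{\frac{s-3}\varepsilon}\Big\rfloor\Big\}.
\]
There are $N=O(T^4/\varepsilon)$ and $\lambda>0$ with the following property. For every deterministic black-box method that makes fewer than $T$ solves, there are a matrix $A$ with orthonormal rows and a vector $y$ such that
\[
\Phi(x)=\frac1{2\lambda}\norm{Ax-y}^2+\sum_{t=1}^N\norm{x_t},\qquad x_t\in\RR^{2T+3},
\]
has a minimizer with at most $s$ active groups, while the output satisfies $\Phi(\hat x)>(1+\varepsilon)\min\Phi$.
\end{theorem}

In the proof, the minimizer places half of its mass on one of many candidate groups. Each new equation is unfavorable to a fraction $O(\varepsilon T)$ of the candidates. A candidate can compensate for such an equation by activating one more group. After $T$ queries, some candidate needs only $O(\varepsilon T^2)$ additional groups.

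\begin{proof}
Put
\[
\kappa=4\varepsilon,\quad\ell=2T+2,\quad B=\frac1{32T},\quad M=\Big\lceil\frac{32T^3\ell}\kappa\Big\rceil,\quad N=2M+1,\quad\lambda=\frac\varepsilon{4N}.
\]
Split each block into a scalar \emph{head} and a \emph{tail} in $\RR^\ell$. Let $a$ be the vector whose heads are all $1$ and whose tails are all $0$. Divide the groups into $M$ \emph{candidates}, $M$ \emph{reserves} and one \emph{spare}.

\emph{Step 1: reduction to projection queries.}
We will construct an affine set $\Aa\subseteq\{x:\ip ax=1\}$ and take
\[
F(x)=\frac1{2\lambda}\operatorname{dist}(x,\Aa+\lambda a)^2.
\]
This loss has the required form. A weighted solve is a joint minimization over $x$ and $x'\in\Aa+\lambda a$. Eliminating $x$ shows that
\[
x'\ \text{minimizes}\ \sum_t\frac{\norm{x'_t-c_t}^2}{\gamma_t+\lambda},\qquad x_t=\frac{\gamma_tx'_t+\lambda c_t}{\gamma_t+\lambda},
\]
also when some $\gamma_t$ vanish. Moreover $F(x)=\norm{x-x'}^2/(2\lambda)$ and $\nabla F(x)=(x-x')/\lambda$. The reply is thus determined by one projection query to $\Aa$, with center $c-\lambda a$, in which $P$ is a positive scalar $\pi_t=\gamma_t+\lambda$ on each block.

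We may assume that the method makes exactly $T-1$ solves. After it outputs $\hat x$, we append the query $(\mathrm{Id},\hat x-\lambda a)$. We answer all $T$ queries as in Section~\ref{sec:resist}, starting from the equation $\ip ax=1$, and set $\Aa=\Aa_T$.

\emph{Step 2: choice of $d_j$ and $e_j$.}
Fix $j\le T$. Let $\pi_t$ be the scalars of $P_j$ and let $\bar\pi=\sum_t\pi_t$. Recall that $\dim E_j<\ell$. We take $e_j=f_j+g_j$, where $f_j$ is supported on the heads of the candidates and $g_j$ on the heads of the reserves.

Let $f_j$ be an extreme point of the polytope
\[
\Big\{f\in[-B,2\kappa]^M:\ f\perp E_j,\ \sum_tf_t=0\Big\},
\]
which contains $0$. There are at most $\ell$ independent equality constraints, so at most $\ell$ entries of $f_j$ lie strictly between the bounds. The entries sum to zero, so at most $2\kappa M/B$ of them equal $-B$. Say that candidate $t$ is \emph{marked} at step $j$ if $f_{j,t}\ne2\kappa$. Then
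\begin{equation}\label{eq:marks}
\#\{\text{candidates marked at step }j\}\le256\,\varepsilon TM+\ell.
\end{equation}
Since $P_ja\in E_j$, we have $\sum_t\pi_tf_{j,t}=0$. The inequality $f^2\le2\kappa B+(2\kappa-B)f$ on $[-B,2\kappa]$ therefore gives
\[
\ip{f_j}{P_jf_j}\le2\kappa B\bar\pi=\frac{\kappa\bar\pi}{16T}.
\]

Each step uses $\ell$ new reserves, so at least $M-T\ell\ge M/2$ reserves are still unused. Take the $\ell$ unused ones with the smallest $\pi_t$. Some nonzero vector supported on their heads is orthogonal to $E_j$. Scale it so that an entry of largest modulus equals $T$. Call the result $g_j$, and let $i_j$ be the group of that entry. Then
\[
\ip{g_j}{P_jg_j}\le T^2\,\frac{2\ell}M\,\bar\pi\le\frac{\kappa\bar\pi}{16T}.
\]

Define $\mu_j>0$ by $\mu_j^2\bar\pi=\ip{e_j}{P_je_j}$. The last two bounds give $\mu_j^2\le\kappa/(8T)$. Let $d_j$ have zero heads. In each block, give it a tail of norm $\mu_j$ that is orthogonal to the corresponding tail of every vector in $E_j$. Then \eqref{eq:choice} holds. Also $\Aa_1\neq\emptyset$, because $d_1+e_1$ has nonzero tails and is therefore independent of $a$.

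\emph{Step 3: a sparse minimizer.}
Some candidate $t^\star$ is marked at most $s-2$ times. This is clear if $T=s-2$. Otherwise, by \eqref{eq:marks}, the average number of marks per candidate is at most $256\varepsilon T^2+T\ell/M\le(s-3)+1$.

Define $x^\star$ with zero tails as follows. Its head in group $t^\star$ is $1/2$. For each $j$, its head in group $i_j$ is $(\kappa-f_{j,t^\star}/2)/T$. These $T$ numbers are nonnegative and sum to at most $\kappa+B/2\le1/2$. The head of the spare is the nonnegative number that makes all heads sum to one. The other heads are zero.

The head in group $i_j$ vanishes unless $t^\star$ is marked at step $j$. So $x^\star$ has at most $s$ active groups. The vectors $u_{j-1}$ and $d_j$ have zero heads, and $g_1,\dots,g_T$ have disjoint supports. Hence
\[
\ip{u_{j-1}+d_j+e_j}{x^\star}=\frac{f_{j,t^\star}}2+T\cdot\frac{\kappa-f_{j,t^\star}/2}T=\kappa,
\]
and $x^\star\in\Aa$. Since $a$ is normal to $\Aa$, the projection of $x^\star$ onto $\Aa+\lambda a$ is $x^\star+\lambda a$. Therefore $-\nabla F(x^\star)=a\in\partial R(x^\star)$. So $x^\star$ is a minimizer, and
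\[
\min\Phi=1+\lambda N/2=1+\varepsilon/8.
\]

\emph{Step 4: the output is poor.}
Because $P_ju_{j-1}\in E_j$, each block of $d_j$ is orthogonal to the same block of $u_{j-1}$. Each block of $u_T$ thus has squared norm $4\sum_j\mu_j^2\le\kappa/2$. All blocks of $\sqrt{1-\kappa/2}\;a+u_T$ then have norm at most one. By Lemma~\ref{lem:resist},
\[
R(x^T)\ge\ip{\sqrt{1-\kappa/2}\;a+u_T}{x^T}=\sqrt{1-\kappa/2}+\kappa\ge1+2\varepsilon.
\]
The point $x^T$ is the Euclidean projection of $\hat x-\lambda a$ onto $\Aa$. With $\nu=\norm{\hat x-\lambda a-x^T}$, we conclude that
\[
\Phi(\hat x)\ge\frac{\nu^2}{2\lambda}+R(x^T)-\lambda N-\sqrt N\,\nu\ge1+2\varepsilon-\frac32\lambda N=1+\frac{13}8\varepsilon>(1+\varepsilon)\Big(1+\frac\varepsilon8\Big).\qedhere
\]
\end{proof}

\begin{remark}[Tightness]
On these instances, $x^0=\Solve(\mathbf 1,0)$ satisfies $F(x^0)+\norm{x^0}^2/2\le F(x^\star)+\norm{x^\star}^2/2\le1$. Hence $\Phi(x^0)\le(1+\sqrt{2N})\min\Phi$. As $N$ is polynomial in $s/\varepsilon$, Theorem~\ref{thm:upper} reaches relative error $\varepsilon$ with $O((s+\sqrt{s/\varepsilon})\log^2(s/\varepsilon))$ solves. The two bounds agree up to the squared logarithm.
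\end{remark}

\subsection{Nuclear norm}
Consider minimizing the nuclear norm $\norm Z_*$ over an unknown affine set of matrices. A \emph{quadratic solve} returns the minimizer over this set of any strongly convex quadratic chosen by the method. This includes one-sided and two-sided matrix reweighting with positive definite weights.

\begin{theorem}[No adaptivity to rank]\label{thm:nuclear}
Let $T\ge1$ and $N\ge2$. For every deterministic black-box method that makes fewer than $T$ quadratic solves, there is an affine set of $N\times4TN$ matrices on which the nuclear norm has a minimizer $Z^\star$ of rank one, and the output $\hat Z$ is either infeasible or satisfies
\[
\norm{\hat Z}_*\ge\frac{\sqrt{N-1}}{2\,T^{3/2}}\,\norm{Z^\star}_*.
\]
In particular, a factor-two approximation requires $\Omega(N^{1/3})$ solves.
\end{theorem}
\begin{proof}
Split the columns into $N$ blocks of size $4T$. Let $\mathcal DZ$ be the vector whose $t$-th block is the $t$-th block of row $t$ of $Z$, and put $R(x)=\sum_t\norm{x_t}$. Pairing $Z$ with a matrix whose $t$-th row is a suitable unit vector supported in block $t$ gives $\norm Z_*\ge R(\mathcal DZ)$.

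Conversely, given $x\ne0$, put $p_t=\norm{x_t}^{1/2}$ and $q_t=x_t/p_t$, with $q_t=0$ if $x_t=0$. Then $Z=pq^\top$ satisfies $\mathcal DZ=x$ and $\norm Z_*=\norm p\norm q=R(x)$. So, for a nonempty affine set $\Aa$ not containing $0$, the least nuclear norm on $\{Z:\mathcal DZ\in\Aa\}$ is $\min_\Aa R$, and it is attained at rank one.

Minimizing a strongly convex quadratic in $Z$ subject to $\mathcal DZ=x$ gives a strongly convex quadratic in $x$. The minimizing $Z$ is a known function of $x$. Each quadratic solve therefore reduces to one projection query to $\Aa$. Assume that the method makes exactly $T-1$ solves, and append the query $(\mathrm{Id},\mathcal D\hat Z)$. We answer as in Section~\ref{sec:resist}, with $\kappa=1$ and no initial equation.

At step $j$, choose for each $t$ a unit vector $h_t$ that is supported in block $t$ and orthogonal to $E_j$ and to all earlier $d_i,e_i$. This is possible because there are at most $4T-1$ conditions. Let $t_0$ minimize $\ip{h_t}{P_jh_t}$, and put $e_j=h_{t_0}$. Averaging over signs shows that some sum $h=\sum_{t\ne t_0}\pm h_t$ satisfies $\ip h{P_jh}\ge(N-1)\ip{e_j}{P_je_j}$. So \eqref{eq:choice} holds with $d_j=\mu_jh$ for some $0<\mu_j\le(N-1)^{-1/2}$. Since $d_1+e_1\ne0$, Lemma~\ref{lem:resist} applies. Put $\Aa=\Aa_T$, which does not contain $0$.

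The vectors $d_1,e_1,\dots,d_T,e_T$ are pairwise orthogonal. Hence $\sum_je_j$ satisfies every equation \eqref{eq:new}, and $\min_\Aa R\le T$. The $d_j$ are also orthogonal within each block, so each block of $u_T$ has norm at most $2\sqrt{T/(N-1)}$. If $\hat Z$ is feasible, then $x^T=\mathcal D\hat Z$, and
\[
1=\ip{u_T}{x^T}\le2\sqrt{T/(N-1)}\;R(\mathcal D\hat Z)\le2\sqrt{T/(N-1)}\;\norm{\hat Z}_*.
\]
Together with $\norm{Z^\star}_*\le T$, this proves the inequality. The ratio exceeds two when $16T^3<N-1$.
\end{proof}

\section{Applications}\label{sec:appl}
\subsection{Overlapping group LASSO}
Let $F(x)=\frac1{2\lambda}\norm{Ax-y}^2$ and $L_tx=w_tx_{G_t}$, where $w_t>0$ and the groups $G_t$ cover $[n]$. A weighted solve is the linear system
\[
(A^\top A+\lambda W)x=A^\top y+\lambda\sum_t\gamma_t^{-1}L_t^\top c_t,\qquad W=\operatorname{diag}\Big(\sum_{t:\,i\in G_t}w_t^2/\gamma_t\Big)_{i\in[n]}.
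\]
Its matrix has the same form as in VarPro \cite{PP,BPL}. Suppose that $y\neq0$ and that a minimizer has at most $s$ active groups. With $x^0=0$ and $\delta=\varepsilon$, Theorem~\ref{thm:upper} gives
\[
\Phi(\hat x)-\min\Phi\le2\varepsilon\,\Phi(0)
\]
after $O((s+\sqrt{s/\varepsilon})\log^2(2N/\varepsilon))$ systems, for any $A$, $\lambda$, weights and overlaps. The matrix is fixed during each inner loop, so only $O(s\log(2N/\varepsilon))$ factorizations are needed.

\subsection{Total variation and TV-L1}
Let $L_tx$ be the discrete gradient at pixel $t$ in the isotropic case, or the difference along edge $t$ in the anisotropic case. With a least-squares loss, each solve is a linear system whose matrix is $A^\top A$ plus a weighted graph Laplacian. Theorem~\ref{thm:upper} holds with $s$ the number of nonzero gradients or differences of the comparison image.

For the loss $\lambda^{-1}\norm{Ax-y}_1$, introduce a scalar variable $x_0$ and let $F$ be the indicator function of $\{x_0=1\}$. Treat each residual $\lambda^{-1}((Ax)_i-y_ix_0)$ as a further group. The solves are again linear systems. Now $s$ counts both the nonzero gradients and the nonzero residuals, the latter being the corrupted measurements in an impulse noise model.

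\section{Conclusion}\label{sec:conclusion}
For sums of Euclidean norms, a solution with $s$ active groups can be matched to relative error $\varepsilon$ with $\widetilde O(s+\sqrt{s/\varepsilon})$ weighted solves, whatever the conditioning, overlap or degeneracy. When $N$ is a large polynomial in $s/\varepsilon$, no deterministic black-box method improves on this by more than logarithmic factors. Low rank gives such methods no comparable guarantee for the nuclear norm.

Our lower bounds do not cover randomized methods or methods that read the entries of $A$. It is also open whether the size of the solves can be reduced, as in AdaDROPS, while keeping the present guarantee on their number.

\appendix
\section{Analysis of the inner loop}\label{app:inner}
\begin{proof}[Proof of Lemma~\ref{lem:inner}]
Consider one pass with center $c$. Write $z=Lx$, and let $c^+$ be the next center. Then $c_t=z_t-\gamma_t\xi_t$ and $v_t=z_t+\gamma_t\xi_t$.

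\emph{Contraction.} For two passes, \eqref{eq:opt} gives $\ip{\xi-\xi'}{z-z'}\le0$. Hence
\[
\norm{v-v'}_\eta^2-\norm{c-c'}_\eta^2=\frac4\rho\ip{\xi-\xi'}{z-z'}\le0.
\]
Each map $v_t\mapsto c_t^+$ is $\beta$-Lipschitz. The successive centers $c^0=0,c^1,\dots$ therefore satisfy
\[
\norm{c^{j+1}-c^j}_\eta\le e^{-2\rho j}\norm{c^1}_\eta,
\]
where we used $\beta\le e^{-2\rho}$. In the first pass, compare the minimizer with $\bar x$. Since $F\ge0$ and $\norm{L_t\bar x}\le2\eta_t$,
\[
\frac\rho2\norm z_\eta^2\le F(\bar x)+\frac\rho2\norm{L\bar x}_\eta^2\le\Phi(\bar x).
\]
In that pass $v=2z$, so $\norm{c^1}_\eta^2\le8\Phi(\bar x)/\rho$.

\emph{Residual.} Fix a group and drop its index. We claim that $p=(v+c^+)/2$ satisfies
\begin{equation}\label{eq:reflect}
\nabla\psi(p,\eta)=\frac{v-c^+}{2\gamma}.
\end{equation}
Note that $\eta+\gamma=(1+\rho)\gamma$, $\frac{1+\beta}2=\frac1{1+\rho}$ and $\frac{1-\beta}2=\frac\rho{1+\rho}$. There are two cases.
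\begin{itemize}
\item If $\norm v\le\eta+\gamma$, then $c^+=-\beta v$, and $p=\rho v/(1+\rho)$ has norm at most $\eta$. Both sides of \eqref{eq:reflect} equal $p/\eta$.
\item Otherwise $v=(\eta+\gamma+b)\omega$ with $b>0$ and $\norm\omega=1$. Then $c^+=\beta(b-\eta-\gamma)\omega$ and $p=(\eta+\frac b{1+\rho})\omega$. By \eqref{eq:grad}, both sides equal $\big(1+\frac{\rho^2b}{(1+\rho)\eta}\big)\omega$.
\end{itemize}
Now $p-z=(c^+-c)/2$, and \eqref{eq:reflect} gives $\xi-\nabla\psi(p,\eta)=(c^+-c)/(2\gamma)$. Restoring the index, and using Lemma~\ref{lem:model}(a) and $\gamma_t\ge\eta_t$, we obtain
\[
\norm{\xi_t-\nabla\psi(z_t,\eta_t)}\le\frac{\norm{c_t^+-c_t}}{\eta_t}\le\frac{\norm{c^+-c}_\eta}{\sqrt{\eta_t}}.
\]
In the pass with center $c^j$, the right side is at most $e^{-2\rho j}\big(8\Phi(\bar x)/(\rho\min_t\eta_t)\big)^{1/2}$. This gives the stated count. If $\rho=1$, then $\beta=0$ and $c^1=c^0$, so the first residual is zero.
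\end{proof}

\begin{small}
\begin{thebibliography}{99}
\bibitem{BPL} Y.~Bai, C.~Poon, and J.~Liang, \emph{Adaptive dimension reduction for overlapping group sparsity}, arXiv:2601.20697, 2026.
\bibitem{CMMP} H.~H. Chin, A.~Madry, G.~L. Miller, and R.~Peng, \emph{Runtime guarantees for regression problems}, in Proc. ITCS, 2013.
\bibitem{CKMST} P.~Christiano, J.~A. Kelner, A.~Madry, D.~A. Spielman, and S.-H. Teng, \emph{Electrical flows, Laplacian systems, and faster approximation of maximum flow in undirected graphs}, in Proc. STOC, 2011.
\bibitem{Clarkson} K.~L. Clarkson, \emph{Las Vegas algorithms for linear and integer programming when the dimension is small}, J. ACM, 42 (1995).
\bibitem{DDFG} I.~Daubechies, R.~DeVore, M.~Fornasier, and C.~S. G\"unt\"urk, \emph{Iteratively reweighted least squares minimization for sparse recovery}, Comm. Pure Appl. Math., 63 (2010).
\bibitem{EV} A.~Ene and A.~Vladu, \emph{Improved convergence for $\ell_\infty$ and $\ell_1$ regression via iteratively reweighted least squares}, arXiv:1902.06391, 2019.
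\bibitem{GB} P.~Giselsson and S.~Boyd, \emph{Linear convergence and metric selection for Douglas--Rachford splitting and ADMM}, IEEE Trans. Automat. Control, 62 (2017).
\bibitem{JAB} R.~Jenatton, J.-Y. Audibert, and F.~Bach, \emph{Structured variable selection with sparsity-inducing norms}, J. Mach. Learn. Res., 12 (2011).
\bibitem{KMaS} C.~K\"ummerle, T.~Masak, and D.~St\"oger, \emph{Tight majorizations and convergence rates of nuclear norm minimization IRLS}, arXiv:2608.23765, 2026.
\bibitem{KMS} C.~K\"ummerle, C.~Mayrink Verdun, and D.~St\"oger, \emph{Iteratively reweighted least squares for basis pursuit with global linear convergence rate}, in Proc. NeurIPS, 2021; arXiv:2012.12250.
\bibitem{LM} P.-L. Lions and B.~Mercier, \emph{Splitting algorithms for the sum of two nonlinear operators}, SIAM J. Numer. Anal., 16 (1979).
\bibitem{MP} N.~S. Manoj and K.~K. Patel, \emph{Distributionally robust linear regression with block Lewis weights}, arXiv:2607.00252, 2026.
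\bibitem{NFGS} E.~Ndiaye, O.~Fercoq, A.~Gramfort, and J.~Salmon, \emph{Gap safe screening rules for sparsity enforcing penalties}, J. Mach. Learn. Res., 18 (2017).
\bibitem{NY} A.~S. Nemirovski and D.~B. Yudin, \emph{Problem Complexity and Method Efficiency in Optimization}, Wiley, 1983.
\bibitem{PP} C.~Poon and G.~Peyr\'e, \emph{Smooth over-parameterized solvers for non-smooth structured optimization}, Math. Program., 201 (2023); arXiv:2205.01385.
\bibitem{SSZ} S.~Shalev-Shwartz, N.~Srebro, and T.~Zhang, \emph{Trading accuracy for sparsity in optimization problems with sparsity constraints}, SIAM J. Optim., 20 (2010).
\bibitem{XY} G.~Xue and Y.~Ye, \emph{An efficient algorithm for minimizing a sum of Euclidean norms with applications}, SIAM J. Optim., 7 (1997).
\bibitem{YLST} Y.~Yuan, M.~Lin, D.~Sun, and K.-C. Toh, \emph{Adaptive sieving: a dimension reduction technique for sparse optimization problems}, Math. Program. Comput., 2025.
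\end{thebibliography}
\end{small}

\end{document}
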